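# On the Number of Keys in Secure Gradient Coding with Uncoded Groupwise Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure gradient coding with uncoded groupwise keys, each dataset is held by at least $M$ of $N$ servers, and each independent key is held by $S\ge N-N_r+2$ servers. Any $N_r$ messages reveal the gradient sum, and all messages together reveal nothing more. The scheme of You et al. has a communication cost $R_0$ and uses all $\binom NS$ keys. We ask how many keys are needed when the key groups are fixed before the data assignment.

For cost $R_0$, the minimum is exactly $\lceil (N-M)/(S-M)\rceil$ if $S>M$, and exactly $\binom NS$ if $S\le\min\{M,N-M\}$. For $S\le M\le N/2$, cost $(1+\varepsilon)R_0$ is achievable with only $O(N/\varepsilon^2)$ keys. In this range, for fixed $S$ and small $\varepsilon$, the minimum is $\Theta(N/\varepsilon)$ when $M\le\varepsilon^2N$. It is $\Theta(N/\varepsilon^2)$ when $M$ is proportional to $N$ and $\varepsilon\ge N^{-1/3}$. These lower bounds allow nonlinear schemes and keys of any size.

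## I. Introduction

Gradient coding replicates datasets so that a user can compute a sum of gradients without waiting for stragglers [2]. Its optimal communication cost was studied in [3] and, for arbitrary data assignments, in [4]. The secure version, in which the user learns only the sum, was introduced in [5]. The total key size that it requires was studied in [5], [6].

You, Wan, Zhang, Huang, Qiu and Caire [1] required the keys to be independent and shared by groups of $S$ servers. The servers can then produce them by key agreement, without a trusted dealer. The scheme of [1] works for every assignment and costs at most twice the non-secure optimum. However, it needs one key agreement for each of the $\binom NS$ groups. The number of pieces into which it cuts a gradient, called the subpacketization, is correspondingly large. Both can be exponential in $N$.

Few keys are known to suffice in related problems without data replication. Wan et al. [7] need at most quadratically many keys for two-round secure aggregation when the group size exceeds the number of dropouts. Bell et al. [8] use sparse key graphs under computational security. We know of no earlier lower bound on the number of keys or on the subpacketization in the model of [1].

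### A. Main Contributions

We keep the assumptions of [1] and require the key groups to serve every data assignment.

- For $S>M$, we find the exact number of keys needed for the cost of [1]. An explicit scheme attains it over every field with at least $N$ elements.
- For $S\le\min\{M,N-M\}$, we show that no key can be dropped. Over prime fields, the subpacketization of [1] can be reduced only by cancelling a common divisor, even if nonlinear schemes are allowed. For $N-M<S\le M$, the minimum number of keys is the size of a smallest weighted block design.
- For $S\le M\le N/2$, we show that $O(N/\varepsilon^2)$ keys and pieces suffice, over large fields, if the cost may grow by a factor $1+\varepsilon$. For fixed $S$, we determine the order of the number of keys in two ranges of $(M,\varepsilon)$. The exponent of $1/\varepsilon$ is one under light replication and two under heavy replication.

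Several tools come from earlier work. Lemma 3 is the scheme of [1] with unequal key sizes. The explicit scheme combines polynomial encoding, as in [3], [4], with sparse Reed–Solomon generators, as in [9]. Lemma 4 is a strict form of the normalized matching property of [10], and entropy inequalities related to Lemma 5 appear in [11]. The Gaussian construction in Lemma 7 is that of Räty and Tomon [12], who build on [13]. We adapt it to arbitrary edge weights and to sets of a prescribed size.

*Paper Organization.* Section II gives the model and Section III the results. Sections IV and V contain the schemes and the converse proofs. Section VI concludes. The combinatorial lemmas are proved in the appendices.

*Notation.* We write $[a:b]=\{a,\dots,b\}$, $[n]=[1:n]$, $\overline{\mathcal A}=[N]\setminus\mathcal A$ and $X_{\mathcal A}=(X_n:n\in\mathcal A)$. An $a$-set is a subset of $[N]$ of size $a$. The notation $\mathcal V\sim\mathcal A$ means $\mathcal V\cap\mathcal A\ne\emptyset$. Entropies are in base $q$.

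## II. System Model

Put
$$t=N-M,\qquad s=N-N_r,\qquad m=M-s=N_r-t.$$
Throughout, $t\ge1$, $m\ge1$ and, as in [1], $s+2\le S\le N$.

A *key pattern* is a family $\mathcal H$ of $S$-sets, called groups. The servers in $\mathcal V\in\mathcal H$ share a key $Q_{\mathcal V}$, which may have any distribution on a finite set. The gradients $g=(g_1,\dots,g_K)$ are uniform on $\mathbb F_q^L$, and their sum is $\Sigma$. All keys and gradients are mutually independent.

*Data Assignment:* Dataset $k$ is given to a set $\mathcal D_k$ of at least $M$ servers. The *complete assignment* has one dataset for each $M$-set.

*Encoding:* Server $n$ sends $X_n\in\mathbb F_q^r$, a function of its own gradients and keys. The communication cost is $R=r/L$. A scheme is *linear* if the keys are uniform vectors over $\mathbb F_q$ and the encoders are $\mathbb F_q$-linear.

*Decoding and Security:* For every $N_r$-set $\mathcal U$,
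$$H(\Sigma\mid X_{\mathcal U})=0,\qquad I(X_{[N]};g\mid\Sigma)=0. \tag{1}$$

Since $g$ has full support, (1) says that decoding succeeds for every value of $g$, and that the law of the messages depends on this value only through $\Sigma$. A scheme for the complete assignment therefore yields one for any assignment, with the same keys, $r$ and $L$. Attach each dataset to an $M$-subset of $\mathcal D_k$, and let the input of each $M$-set be the sum of the gradients attached to it.

We study two quantities. The probability that a uniform $S$-set meets a given $a$-set is
$$p_a=1-\binom{N-a}S\Big/\binom NS.$$
Also put
$$\rho=1-p_t,\qquad \tau=\frac{t}{p_t},\qquad \Omega=\binom NS-\binom MS .$$

**Lemma 1 ([1]).** Over large fields, every assignment has a scheme with $\binom NS$ keys, $L=\Omega N_r-t\binom NS$, and cost
$$R_0=\frac1{N_r-\tau}.$$

Let $E^*(\varepsilon)$ be the least size of a pattern $\mathcal H$ such that every assignment, with any $K$, has a scheme with pattern $\mathcal H$ and $R\le(1+\varepsilon)R_0$. The field, the length and the key sizes are unrestricted.

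Let $L^*_{\rm lin}(\varepsilon)$ be the least $L$ such that, over some field, every assignment has a linear scheme of length $L$ with $R\le(1+\varepsilon)R_0$. Here the number of keys is unrestricted.

The following estimates are proved in Appendix A.

**Lemma 2.** We have $M\le mS$ and $t\le\tau\le t+m/2$, so that $m/2\le 1/R_0\le m$. For $0\le a\le t$,
$$\tau p_a\ge a+\frac{ta(t-a)}{N^2}. \tag{2}$$

## III. Main Results

**Theorem 1 (Large groups).** If $S>M$, then
$$E^*(0)=\left\lceil\frac{N-M}{S-M}\right\rceil .$$
An explicit linear scheme attains this number with $r=1$ and $L=m$ over every field with $q\ge N$.

A *weighted $t$-design* is a nonempty family of blocks with positive real weights, such that the total weight of the blocks containing a $t$-set is the same for all $t$-sets.

**Theorem 2 (Small groups).** Let $S\le M$.

(a) If $S\le N-M$, then $E^*(0)=\binom NS$. Moreover, let $q=\ell^f$ with $\ell$ prime. In any scheme with $R\le R_0$ for the complete assignment, linear or not, $fL$ is a multiple of
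$$L_0=\frac{\Omega N_r-t\binom NS}{\gcd(t,\Omega)}\ \ge\ \frac{m}{2N}\binom NS .$$
A linear scheme with $R=R_0$ and $L=L_0$ exists over every sufficiently large field.

(b) If $S>N-M$, then $E^*(0)$ is the least number of blocks in a weighted $t$-design on $[N]$ with block size $N-S$. In particular,
$$\binom N{\lfloor t/2\rfloor}\le E^*(0)\le\binom Nt.$$

For $M\le N/2$, lowering the group size from $M+1$ to $M$ thus raises the number of keys from $N-M$ to $\binom NM$. A small increase in cost removes most of these keys.

**Theorem 3 (Keys versus communication).** Let $S\le M\le N/2$. There is an absolute constant $C$ for which the following hold.

(a) For $0<\varepsilon\le1$, there is a linear scheme over large fields, serving every assignment, with
$$R\le(1+\varepsilon)R_0,\qquad |\mathcal H|\le CN/\varepsilon^2,\qquad L\le CN/\varepsilon^2 .$$

(b) If $0<\varepsilon\le10^{-4}$ and $M\le\varepsilon^2N$, then
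$$\frac{N}{32S\varepsilon}\le E^*(\varepsilon)\le\frac{CN}{\varepsilon}.$$

(c) For each $S$ and $\mu>0$ there are $c,\varepsilon_1>0$ such that, if $M\ge\mu N$ and $N^{-1/3}\le\varepsilon\le\varepsilon_1$, then both $E^*(\varepsilon)$ and $L^*_{\rm lin}(\varepsilon)$ lie between $cN/\varepsilon^2$ and $CN/\varepsilon^2$. Moreover, for each pattern with fewer than $cN/\varepsilon^2$ groups, some assignment of $O_{S,\mu}(\varepsilon^{-2}\log N)$ datasets forces $R>(1+\varepsilon)R_0$.

*Numerical evaluation.* The table uses $(N,N_r,M)=(14,12,8)$, the parameters of [1, Fig. 2]. All entries refer to cost $R_0$.

| $S$ | 4 | 5 | 6 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|
| Keys in [1] | 1001 | 2002 | 3003 | 2002 | 1001 | 364 |
| Minimum number of keys | 1001 | 2002 | 3003 | 6 | 3 | 2 |
| $L$ in [1] | 5166 | 11340 | 17682 | 12012 | 6006 | 2184 |
| Minimum $L$ over prime fields | 5166 | 5670 | 17682 | 6 | 6 | 6 |

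## IV. Achievable Schemes

For each dataset $k$, fix a $t$-set $\mathcal T_k\supseteq\overline{\mathcal D_k}$.

### A. Example: $(N,N_r,M,S)=(4,3,2,3)$

Work over $\mathbb F_5$ with $L=1$, and write $\mathcal T_k=\{i_k,j_k\}$. Server $n$ sends $P(n)$, where
$$P(z)=\sum_k g_k(z-i_k)(z-j_k)+Q_{\{1,2,3\}}(z-4)+Q_{\{2,3,4\}}(z-1)$$
and the two keys are uniform symbols. Every term that server $n$ does not know vanishes at $z=n$. Any three messages determine $P$, whose coefficient of $z^2$ is $\Sigma$. The keys make the other two coefficients uniform and independent of $g$. Hence two of the four possible keys suffice.

### B. General Scheme for Theorem 1

Here $p_t=1$ and $R_0=1/m$. Choose distinct $a_1,\dots,a_N\in\mathbb F_q$, and define
$$\phi_l(z)=\prod_{n\in[N]\setminus[l:l+M]}(z-a_n),\qquad l\in[t].$$
These polynomials have degree $t-1$. The matrix $(\phi_l(a_n))_{l,n\in[t]}$ is triangular with nonzero diagonal, so they form a basis of the polynomials of degree less than $t$.

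Split $[t]$ into $\lceil t/(S-M)\rceil$ runs of at most $S-M$ consecutive indices. The intervals $[l:l+M]$ of one run cover at most $S$ servers. Choose a group containing these servers, and give it a uniform symbol $Q_l$ for each index $l$ of the run.

Regard $g_k\in\mathbb F_q^m$ as a polynomial of degree less than $m$. Let $G_k(z)$ be $z^tg_k(z)$ minus its remainder modulo $\prod_{n\in\mathcal T_k}(z-a_n)$. Server $n$ sends $P(a_n)$, where
$$P=\sum_kG_k+\sum_{l\in[t]}Q_l\phi_l .$$
Every term unknown to server $n$ vanishes at $a_n$. Since $\deg P<N_r$, any $N_r$ messages determine $P$. Its top $m$ coefficients are $\Sigma$, and its bottom $t$ coefficients are uniform and independent of $g$. This proves (1). $\square$

### C. Unequal Key Sizes and the Schemes for Theorem 2

**Lemma 3.** Let $r\ge1$ and $\alpha_{\mathcal V}\ge0$, $\mathcal V\in\mathcal H$, be integers. Suppose that $L:=rN_r-\sum_{\mathcal V}\alpha_{\mathcal V}>0$ and
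$$\sum_{\mathcal V\sim\mathcal A}\alpha_{\mathcal V}\ge r|\mathcal A|\qquad\text{whenever }|\mathcal A|\le t. \tag{3}$$
Then, over every sufficiently large field, every assignment has a linear scheme with pattern $\mathcal H$ and parameters $r,L$.

*Proof.* Give group $\mathcal V$ a key of $\alpha_{\mathcal V}$ symbols, and stack all keys in a vector $Q$. Let $\mathbf C$ have $r$ rows per server and one column per key symbol. An entry is free if the server knows the symbol, and zero otherwise. Subscripts select the rows of a set of servers.

By (3) and Hall's theorem, the rows of any $t$-set $\mathcal T$ can be matched to distinct columns through free entries. Hence some $rt\times rt$ minor of $\mathbf C_{\mathcal T}$ is a nonzero polynomial. For large $q$ we can therefore fix $\mathbf C$ so that every $\mathbf C_{\mathcal T}$ has full row rank.

Each $\mathbf C_{\mathcal U}$ with $|\mathcal U|=N_r$ has $rN_r$ rows and $rN_r-L$ columns. For large $q$, we can likewise choose an $rN\times L$ matrix $\mathbf G$ such that, for every $\mathcal U$, the columns of $\mathbf G_{\mathcal U}$ are independent modulo the column space of $\mathbf C_{\mathcal U}$.

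Solve $\mathbf C_{\mathcal T_k}\mathbf B_k=\mathbf G_{\mathcal T_k}$ and send
$$X=\sum_k(\mathbf G-\mathbf C\mathbf B_k)g_k+\mathbf CQ=\mathbf G\Sigma+\mathbf C\Big(Q-\sum_k\mathbf B_kg_k\Big).$$
The first expression shows that each server can compute its message. The second gives decodability. It also gives security, because the vector in parentheses is uniform and independent of $g$. $\square$

For Theorem 2(a), take $\alpha_{\mathcal V}=t/\gcd(t,\Omega)$ for every $S$-set, and $r=\Omega/\gcd(t,\Omega)$. The left side of (3) is then $r\tau p_{|\mathcal A|}$, so (2) gives (3). The length is $L=r/R_0=L_0$. The stated lower bound on $L_0$ follows from $\Omega=p_t\binom NS\ge\frac tN\binom NS$ and Lemma 2.

For Theorem 2(b), take a weighted $t$-design with block size $N-S\ge t$, and use the complements of its blocks as groups. The design equations have rational coefficients, so they have a nonnegative rational solution supported on the same blocks. Scale it to integers with $\sum\alpha_{\mathcal V}=\tau r$ for an integer $r$. By double counting, the blocks containing a given $a$-set, $a\le t$, carry a fraction $1-p_a$ of the weight. Again (2) gives (3), and $R=R_0$.

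### D. Sparse Patterns: Upper Bounds in Theorem 3

Here $t\ge N/2$. Put $\delta=\varepsilon/12$. Set $\zeta=\delta/8$ for part (a) and $\zeta=1/8$ for part (b), and let
$$d=\left\lceil 2^{15}/(\zeta\delta)\right\rceil.$$
Thus $d=O(\varepsilon^{-2})$ in (a) and $d=O(\varepsilon^{-1})$ in (b).

Each server draws $d$ groups, independently and uniformly among the groups that contain it. Let $w(\mathcal A)$ be the number of draws that meet $\mathcal A$, and write $a=|\mathcal A|$. Then $\mathbb E\,w(\mathcal A)=dNp_a$. Appendix B shows that, with positive probability, all sets $\mathcal A$ satisfy
$$w(\mathcal A)\ge dNp_a-\tfrac d8(t-a+\delta m)\qquad\text{if } t/2<a\le t, \tag{4}$$
$$w(\mathcal A)\ge\tfrac89\,dNp_a\qquad\text{if } a>\delta N/S. \tag{5}$$
Fix such an outcome, and let $\mathcal H$ be the set of groups drawn. Then $|\mathcal H|\le dN$.

*Key sizes.* Each draw contributes $\alpha=\lceil N/m\rceil$ symbols to the key of its group. Put
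$$r=\left\lfloor\frac{\alpha dN}{\tau+\delta m}\right\rfloor,\qquad \sigma=\frac{\alpha dN}{r}.$$
Lemma 2 gives $\tau+2\delta m\le N$. Hence $\alpha d\le r\le2\alpha d$, and
$$\tau+\delta m\le\sigma\le\tau+\delta m+N/r\le\tau+2\delta m\le N.$$
The deficiency of $\mathcal A$ in (3) is
$$\operatorname{def}(\mathcal A)=ra-\alpha w(\mathcal A)=r\Big(a-\frac{\sigma w(\mathcal A)}{dN}\Big).$$
We bound it in three ranges.

1. Let $t/2<a\le t$. By (2) and $p_a\ge a/N\ge1/4$, we have $\sigma p_a\ge a+(t-a)/8+\delta m/4$. So (4) gives $\operatorname{def}(\mathcal A)\le0$.
2. Let $\delta N/S<a\le t/2$. By (2), $\sigma p_a\ge9a/8$. So (5) gives $\operatorname{def}(\mathcal A)\le0$.
3. Let $a\le\delta N/S$. Since $w(\mathcal A)\ge da$ and $\sigma\ge t$, we get $\operatorname{def}(\mathcal A)\le raM/N\le\delta mr$.

*Repair.* Let $\mathcal A^*$ maximize the deficiency among sets of size at most $t$. If the maximum is zero, (3) already holds. Otherwise $|\mathcal A^*|\le t/2$. By the defect form of Hall's theorem, all but $\operatorname{def}(\mathcal A^*)\le\delta mr$ of the rows of $\mathcal A^*$ can be matched to distinct key symbols known to their servers. For each unmatched row, add one symbol to a key that its server holds. The new deficiency $\operatorname{def}'$ is nonpositive on all subsets of $\mathcal A^*$.

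Let $\mathcal A$ be any set with $a\le t$ and $\operatorname{def}(\mathcal A)>0$. Then $a\le t/2$, so $|\mathcal A\cup\mathcal A^*|\le t$, and
$$\begin{aligned}
\operatorname{def}'(\mathcal A)-\operatorname{def}'(\mathcal A\cap\mathcal A^*)
&\le\operatorname{def}(\mathcal A)-\operatorname{def}(\mathcal A\cap\mathcal A^*)\\
&\le\operatorname{def}(\mathcal A\cup\mathcal A^*)-\operatorname{def}(\mathcal A^*)\le0 .
\end{aligned}$$
The first step holds because $\mathcal A$ knows every new symbol that $\mathcal A\cap\mathcal A^*$ knows. The second is submodularity of $w$. Hence (3) holds after the repair.

*Communication cost.* Lemma 3 now gives a scheme with
$$L\ge r(N_r-\tau-3\delta m)\ge\frac{r(1-6\delta)}{R_0},\qquad L\le rm\le4dN.$$
Therefore $R\le R_0/(1-\varepsilon/2)\le(1+\varepsilon)R_0$. This proves all upper bounds in Theorem 3. $\square$

## V. Converse Proofs

### A. The Entropy Contributed by Each Key

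Write $h(\mathcal A)=H(X_{\mathcal A})$ and $\bar h(\mathcal A)=H(X_{\mathcal A}\mid g)$. By (1),
$$h(\mathcal U)=L+\bar h(\mathcal U)\qquad\text{if }|\mathcal U|\ge N_r. \tag{6}$$
Suppose that $\mathcal A\cap\mathcal D_k=\emptyset$. The law of $X_{\mathcal A}$ given $g$ depends only on $\Sigma$, and it does not depend on $g_k$. Varying $g_k$ produces every value of $\Sigma$. Hence $X_{\mathcal A}$ is independent of $g$, and
$$h(\mathcal A)=\bar h(\mathcal A). \tag{7}$$

Fix any order of the keys, and put $c_{\mathcal V}(\mathcal A)=I(X_{\mathcal A};Q_{\mathcal V}\mid g,Q_{<\mathcal V})$. For $\mathcal V\notin\mathcal H$, put $c_{\mathcal V}(\mathcal A)=0$. This quantity is nondecreasing in $\mathcal A$. It vanishes when $\mathcal V\cap\mathcal A=\emptyset$, since $Q_{\mathcal V}$ is then independent of $(X_{\mathcal A},g,Q_{<\mathcal V})$. The chain rule gives
$$\bar h(\mathcal A)=\sum_{\mathcal V\sim\mathcal A}c_{\mathcal V}(\mathcal A). \tag{8}$$

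The next lemma is proved in Appendix C.

**Lemma 4.** Fix an $S$-set $\mathcal V$. A uniform $t$-set $\mathcal T$, conditioned to meet $\mathcal V$, can be coupled with a uniform $N_r$-set $\mathcal U$ so that $\mathcal T\subset\mathcal U$. The coupling gives positive probability to every such nested pair.

**Lemma 5.** Every scheme for the complete assignment satisfies
$$tR_0L\le\mathbb E\,h(\mathcal T)\le tr, \tag{9}$$
where $\mathcal T$ is a uniform $t$-set. If $R\le R_0$, then $R=R_0$ and $X_{\mathcal T}$ is uniform on $\mathbb F_q^{tr}$ for every $t$-set. In that case, for each order of the keys, there are numbers $c_{\mathcal V}\ge0$ with $c_{\mathcal V}(\mathcal T)=c_{\mathcal V}(\mathcal U)=c_{\mathcal V}$ for all $t$-sets $\mathcal T\sim\mathcal V$ and all $N_r$-sets $\mathcal U$. They satisfy
$$\sum_{\mathcal V\sim\mathcal T}c_{\mathcal V}=tr\qquad\text{for every $t$-set }\mathcal T. \tag{10}$$

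*Proof.* Lemma 4 gives $\mathbb E\,c_{\mathcal V}(\mathcal T)\le p_t\,\mathbb E\,c_{\mathcal V}(\mathcal U)$. Sum over $\mathcal V$, and use (6)–(8) and then Han's inequality $\mathbb E\,h(\mathcal U)/N_r\le\mathbb E\,h(\mathcal T)/t$. We obtain
$$L\le\mathbb E\,h(\mathcal U)-\frac{\mathbb E\,h(\mathcal T)}{p_t}\le\Big(\frac{N_r}t-\frac1{p_t}\Big)\mathbb E\,h(\mathcal T)=\frac{\mathbb E\,h(\mathcal T)}{tR_0}.$$
This is (9).

If $R\le R_0$, every step is an equality. Then $h(\mathcal T)=tr$ for all $\mathcal T$. Since the coupling has full support, $c_{\mathcal V}(\mathcal T)=c_{\mathcal V}(\mathcal U)$ whenever $\mathcal T\sim\mathcal V$ and $\mathcal T\subset\mathcal U$.

The $t$-sets that meet $\mathcal V$ are connected by exchanges of single elements. Two neighbors lie in a common $\mathcal U$, since $N_r\ge t+1$. Also, every $\mathcal U$ contains such a $t$-set, since $S>s$. So all these values coincide, and (10) follows from (7) and (8). $\square$

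Averaging (10) over $\mathcal T$ gives
$$\sum_{\mathcal V}c_{\mathcal V}=\tau r,\qquad\text{and hence}\qquad \sum_{\mathcal V\subseteq\mathcal D}c_{\mathcal V}=(\tau-t)r\quad\text{for every $M$-set }\mathcal D. \tag{11}$$

### B. Converse for Theorem 1

Here $\tau=t$. For $\mathcal V\in\mathcal H$, the set $\overline{\mathcal V}$ has $N-S<t$ elements, so its messages are uniform and independent of $g$. By (8), monotonicity and (11),
$$(N-S)r=\bar h(\overline{\mathcal V})\le\sum_{\mathcal V'\ne\mathcal V}c_{\mathcal V'}=tr-c_{\mathcal V}.$$
Thus $c_{\mathcal V}\le(S-M)r$. These numbers sum to $tr$, so $|\mathcal H|\ge t/(S-M)$. $\square$

### C. Converse for Theorem 2

We use Gottlieb's theorem [14]: if $j\le k\le N-j$, the inclusion matrix of $j$-sets against $k$-sets has real rank $\binom Nj$.

*Part (a), number of keys.* Since $S\le M\le N-S$, Gottlieb's theorem and (11) show that (10) has only one real solution. That solution is $c_{\mathcal V}=\alpha:=tr/\Omega>0$ for every $S$-set. Hence every $S$-set belongs to $\mathcal H$.

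*Part (a), length.* The value $c_{\mathcal V}=\alpha$ holds for every order of the keys. Put $\mathcal V$ last, and let $Q_{-\mathcal V}$ denote the other keys. Then $c_{\mathcal V}(\mathcal T)=H(X_{\mathcal T\cap\mathcal V}\mid g,Q_{-\mathcal V})$. Since $S\le t\le N-S$, we may take $\mathcal T\cap\mathcal V$ to be a single server or all of $\mathcal V$. Therefore
$$H(X_n\mid g,Q_{-\mathcal V})=H(X_{\mathcal V}\mid g,Q_{-\mathcal V})=\alpha\qquad\text{for all }n\in\mathcal V.$$

Restrict each key to its support. The last display says that, for each value of $(g,Q_{-\mathcal V})$, the maps $Q_{\mathcal V}\mapsto X_n$ with $n\in\mathcal V$ all induce the same partition of the key alphabet. Changing another key $Q_{\mathcal V'}$ does not change the map of a server in $\mathcal V\setminus\mathcal V'$. So the partition depends only on $g$. Let $Y_{\mathcal V}$ be the cell that contains $Q_{\mathcal V}$. Then $H(Y_{\mathcal V}\mid g)=\alpha$.

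Condition on a value of $g$. Changing one key within its cell changes no message, so $X_{\mathcal T}$ is a function of the independent variables $(Y_{\mathcal V}:\mathcal V\sim\mathcal T)$. Their joint entropy is at least $tr$, because $X_{\mathcal T}$ is uniform and independent of $g$. Its average over $g$ is $\Omega\alpha=tr$. Hence, for every value of $g$, this function is a bijection onto $\mathbb F_q^{tr}$.

Let $y_{\mathcal V}$ be the number of cells when $g=0$. We have shown that
$$\prod_{\mathcal V\sim\mathcal T}y_{\mathcal V}=q^{tr}\qquad\text{for all }\mathcal T.$$
So each $y_{\mathcal V}$ is a power of $\ell$, and the numbers $\log_qy_{\mathcal V}$ solve (10). By uniqueness they equal $\alpha$, and thus $f\alpha$ is an integer. From $t\cdot fr=\Omega\cdot f\alpha$, it follows that $fr$ is a multiple of $\Omega/\gcd(t,\Omega)$. Therefore $fL=fr/R_0$ is a multiple of $L_0$.

*Part (b).* By (11), the blocks $\overline{\mathcal V}$ with positive weights $c_{\mathcal V}$ form a weighted $t$-design. Together with Section IV-C, this proves the characterization. The normalized design conditions are $\binom Nt$ linear equations with a nonnegative solution, namely equal weights on all blocks. A basic feasible solution has at most $\binom Nt$ blocks.

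The lower bound is the Ray-Chaudhuri–Wilson inequality [15], whose proof allows weights. Let $j=\lfloor t/2\rfloor$, and suppose a design has fewer than $\binom Nj$ blocks. Then some nontrivial combination $F(\mathcal B)=\sum_{|\mathcal J|=j}F_{\mathcal J}\mathbf 1[\mathcal J\subseteq\mathcal B]$ vanishes on all its blocks. The function $F^2$ involves only sets of size at most $t$. So its average over all $(N-S)$-sets equals its weighted average over the design, which is zero. Thus $F$ vanishes on all $(N-S)$-sets, contrary to Gottlieb's theorem. $\square$

### D. Converse for Theorem 3(b)

Take the complete assignment and a scheme with $R\le(1+\varepsilon)R_0$. Put $\varphi(\mathcal A)=H(X_{\mathcal A}\mid X_{\overline{\mathcal A}},g)$. For an $M$-set $\mathcal D$ and an $s$-set $\mathcal W\subset\mathcal D$, (6) and (7) give
$$\varphi(\mathcal D)-\varphi(\mathcal W)=h(\overline{\mathcal W})-L-h(\overline{\mathcal D})\le mr-L .$$
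Expand $\varphi(\mathcal D)$ by the chain rule. The terms indexed by $\mathcal W$ sum to at least $\varphi(\mathcal W)$, so the average of $\varphi(\mathcal W)$ over $\mathcal W$ is at most $\frac sM\varphi(\mathcal D)$. Hence $\varphi(\mathcal D)\le\frac Mm(mr-L)$.

Since $M\le\varepsilon^2N$, Lemma 2 gives
$$m-\frac1{R_0}=\tau\rho\le M(M/N)^{S-1}\le mS\varepsilon^{2S-2}\le\varepsilon m .$$
Also $1/R\ge1/R_0-\varepsilon m$. Thus $mr-L\le2\varepsilon mr$. With (8), we conclude that
$$\sum_{\mathcal V\subseteq\mathcal D}c_{\mathcal V}([N])\le\varphi(\mathcal D)\le2\varepsilon Mr .$$

On the other hand, (7)–(9) give $\sum_{\mathcal V}c_{\mathcal V}([N])\ge tR_0L\ge Nr/4$. Any $\lfloor M/S\rfloor$ groups fit in one $M$-set. So $\mathcal H$ can be split into at most $1+2S|\mathcal H|/M$ batches, each lying in an $M$-set. Therefore
$$N/4\le2\varepsilon M+4\varepsilon S|\mathcal H|.$$
Since $2\varepsilon M\le N/8$, we get $|\mathcal H|\ge N/(32S\varepsilon)$. $\square$

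### E. Converse for Theorem 3(c)

A key whose group lies inside $\mathcal D_k$ is unknown to the servers that lack dataset $k$. The cost is high if this happens often for every key.

**Lemma 6.** Suppose that all $\mathcal D_k$ have size $M$. Suppose also that each group of $\mathcal H$, and each single server, lies in at least a fraction $\theta$ of the sets $\mathcal D_k$. Then $1/R\le N-t/(1-\theta)$.

*Proof.* Let $r_n=H(X_n\mid X_{[n-1]})\le r$. By (7) and (8),
$$\sum_{n\notin\mathcal D_k}r_n\le h(\overline{\mathcal D_k})\le\sum_{\mathcal V\not\subseteq\mathcal D_k}c_{\mathcal V}([N]).$$
Let $\pi_n\le1-\theta$ be the fraction of datasets that server $n$ lacks, so that $\sum_n\pi_n=t$. Averaging over $k$ gives $\sum_n\pi_nr_n\le(1-\theta)\bar h([N])$. By (6),
$$L=\sum_nr_n-\bar h([N])\le\sum_nr_n\Big(1-\frac{\pi_n}{1-\theta}\Big)\le r\Big(N-\frac t{1-\theta}\Big).\qquad\square$$

A uniform $M$-set contains a given group with probability $\rho$. For a sparse pattern, this probability can be raised for all groups at once. The proof is in Appendix D.

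**Lemma 7.** There is $c_0=c_0(S)>0$ with the following property. Let $S\le M\le N/2$, $1\le\Delta\le c_0N^{2/3}$ and $|\mathcal H|\le\Delta N/(8S^3)$. Put $\gamma=1/(16\sqrt\Delta)$. Then some random $M$-set $\mathcal D$ satisfies
$$\Pr[\mathcal V\subseteq\mathcal D]\ge\rho(1+\gamma/2)\qquad\text{for all }\mathcal V\in\mathcal H.$$

Now let $M\ge\mu N$, so that $\rho\ge\rho_0:=(\mu/e)^S$. Put $\kappa=\min\{\sqrt{c_0},\rho_0/256\}$ and $\Delta=\kappa^2/\varepsilon^2$. Then $\Delta\le c_0N^{2/3}$ and $\gamma=\varepsilon/(16\kappa)$. Choose $\varepsilon_1$ so small that $\Delta\ge16S^3$. This also gives $\varepsilon N\ge\varepsilon^{-2}>s$.

Let $|\mathcal H|\le\Delta N/(16S^3)$. Add at most $N$ groups so that every server lies in a group, and apply Lemma 7. Draw $\mathcal D_1,\dots,\mathcal D_K$ independently from the resulting distribution, with $K=O_{S,\mu}(\varepsilon^{-2}\log N)$. There are at most $N^S$ groups. By Hoeffding's inequality and a union bound, some outcome places each of them in at least a fraction $\theta=\rho(1+\gamma/4)$ of the sets $\mathcal D_k$. For this assignment, Lemma 6 gives
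$$\frac1R\le N-\tau-\frac{t\rho\gamma}4\le\frac1{R_0}+s-2\varepsilon N<\frac{1-\varepsilon}{R_0}.$$
Hence $R>(1+\varepsilon)R_0$, and $E^*(\varepsilon)\ge\kappa^2N/(16S^3\varepsilon^2)$.

Finally, consider a linear scheme for the complete assignment with $R\le(1+\varepsilon)R_0$. Its key coefficient matrix has $Nr$ rows. Keep a set of columns that is a basis of the column space, and set the other key symbols to zero. The joint law of $(g,X_{[N]})$ is unchanged, and at most $Nr$ keys remain. So $Nr\ge E^*(\varepsilon)$, and Lemma 2 gives
$$L\ge\frac{rm}4\ge\frac{\mu}{4S}\,E^*(\varepsilon).\qquad\square$$

## VI. Conclusion

For key groups that must serve every assignment, we determined how many keys the cost of [1] requires. The answer is a closed formula when $S>M$ or $S\le N-M$, and the size of a smallest weighted design otherwise. For $S\le M\le N/2$, a factor $1+\varepsilon$ in communication reduces the number of keys and the subpacketization to $O(N/\varepsilon^2)$.

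The order of $E^*(\varepsilon)$ remains open outside the ranges of Theorem 3(b) and (c), and for growing $S$. The length bound in Theorem 3(c) is proved only for linear schemes. The constants in Theorem 3 are large and have not been optimized.

## References

[1] X. You, K. Wan, X. Zhang, W. Huang, R. C. Qiu, and G. Caire, "On secure gradient coding with uncoded groupwise keys," arXiv:2604.12578, 2026.

[2] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[3] M. Ye and E. Abbe, "Communication-computation efficient gradient coding," *ICML*, 2018.

[4] T. Jahani-Nezhad and M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 3, 2021.

[5] K. Wan, H. Sun, M. Ji, and G. Caire, "On secure distributed linearly separable computation," *IEEE J. Sel. Areas Commun.*, vol. 40, no. 3, 2022.

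[6] Y. Zhou, W. Huang, K. Wan, and R. C. Qiu, "On the optimal source key size of secure gradient coding," arXiv:2504.20662, 2025.

[7] K. Wan, X. Yao, H. Sun, M. Ji, and G. Caire, "On the information theoretic secure aggregation with uncoded groupwise keys," *IEEE Trans. Inf. Theory*, vol. 70, no. 9, 2024.

[8] J. H. Bell, K. A. Bonawitz, A. Gascón, T. Lepoint, and M. Raykova, "Secure single-server aggregation with (poly)logarithmic overhead," *ACM CCS*, 2020.

[9] W. Halbawi, Z. Liu, and B. Hassibi, "Balanced Reed–Solomon codes," *IEEE ISIT*, 2016.

[10] L. H. Harper, "The morphology of partially ordered sets," *J. Combin. Theory Ser. A*, vol. 17, 1974; W. N. Hsieh and D. J. Kleitman, "Normalized matching in direct products of partial orders," *Stud. Appl. Math.*, vol. 52, 1973.

[11] E. Csóka, V. Harangi, and B. Virág, "Entropy and expansion," arXiv:1811.09560, 2018.

[12] E. Räty and I. Tomon, "Bisection width, discrepancy, and eigenvalues of hypergraphs," arXiv:2409.15140, 2024.

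[13] E. Räty, B. Sudakov, and I. Tomon, "Positive discrepancy, MaxCut, and eigenvalues of graphs," arXiv preprint, 2023.

[14] D. H. Gottlieb, "A certain class of incidence matrices," *Proc. Amer. Math. Soc.*, vol. 17, 1966.

[15] D. K. Ray-Chaudhuri and R. M. Wilson, "On $t$-designs," *Osaka J. Math.*, vol. 12, 1975.

## Appendix A: Proof of Lemma 2

We have $M=m+s\le m+S-2\le mS$. If $S>M$, then $\tau=t$. Otherwise, counting the groups that meet a $t$-set exactly once gives $\Omega\ge t\binom M{S-1}$. Hence
$$0\le\tau-t=\frac{t\binom MS}{\Omega}\le\frac{M-S+1}S\le\frac m2 .$$

For (2), the case $t=1$ is immediate, so let $t\ge2$. Fix a $t$-set $\mathcal T$. Choose a uniform $a$-subset $\mathcal A$ of $\mathcal T$ and an independent uniform $S$-set $\mathcal V$. If $|\mathcal V\cap\mathcal T|=1$, then $\mathcal A$ meets $\mathcal V$ with probability $a/t$. If $|\mathcal V\cap\mathcal T|\ge2$, this probability is at least $\frac at+\frac{a(t-a)}{t(t-1)}$. The second case has probability at least $\frac{t(t-1)}{N(N-1)}$. Therefore
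$$p_a\ge\frac atp_t+\frac{a(t-a)}{N^2}.$$
Multiplying by $\tau=t/p_t\ge t$ gives (2). $\square$

## Appendix B: Proof of (4) and (5)

For (4), let $\mathcal B=\overline{\mathcal A}$ and $b=N-a$, so that $M\le b\le3N/4$. The number of draws inside $\mathcal B$ is a sum of independent indicators with mean
$$\nu=dN(1-p_a)\le db\,e^{-y},\qquad y=(S-1)\ln(N/b)\ge S/7 .$$
Condition (4) fails only if this number exceeds $\nu+\lambda$, where $\lambda=d(b-M+\delta m)/8$. Since $M\le mS$, we have $\lambda\ge\eta db/S$, where $\eta=\delta/8$ for $b<2M$ and $\eta=1/8$ for $b\ge2M$.

We claim that $\zeta e^{-2y/3}\le\eta$. This follows from $\zeta\le\eta$, except in part (b) with $b<2M$. In that case $e^{-2y/3}\le(2\varepsilon^2)^{2/3}\le\delta$, because $\varepsilon\le10^{-4}$.

Put $\xi=\zeta y/64$. Since $Sye^{-y/4}\le7y^2e^{-y/4}\le64$,
$$\nu\xi e^{\xi}\le\frac{db}S\,\zeta e^{-47y/64}\le\lambda .$$
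Using $e^\xi-1-\xi\le\xi^2e^\xi/2$ and $\zeta\delta d\ge2^{15}$, the Chernoff bound shows that $\mathcal A$ fails with probability at most
$$\exp\big(\nu(e^\xi-1-\xi)-\xi\lambda\big)\le e^{-\xi\lambda/2}\le e^{-32by/S}\le(b/N)^{16b}.$$
There are at most $(eN/b)^b\le(N/b)^{5b}$ sets of size $b$. So (4) fails with probability at most $\sum_{b\ge1}(3/4)^{11b}<1/4$.

For (5), we have $p_a\ge1-e^{-aS/N}\ge\delta/2$. By the lower-tail Chernoff bound, a given set fails with probability at most $e^{-dNp_a/162}\le e^{-dN\delta/324}\le e^{-100N}$. A union bound over $2^N$ sets gives a failure probability below $1/4$. $\square$

## Appendix C: Proof of Lemma 4

For $t\le a<N_r$, we extend a uniform $a$-set meeting $\mathcal V$ to a uniform $(a+1)$-set meeting $\mathcal V$, so that every extension has positive probability. Composing these steps proves the lemma, because every $N_r$-set meets $\mathcal V$.

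Let $u_j=\binom Sj$ for $j\ge1$ and $u_j=0$ otherwise, and let $v_k=\binom{N-S}k$. Both sequences are supported on intervals and are strictly log-concave there. For a uniform $a$-set meeting $\mathcal V$, the size $J_a$ of the intersection has law $u_jv_{a-j}/Z_a$, where $Z_a$ is the normalizing constant. For $j+k=a$, define
$$\begin{aligned}
w_1(j,k)&=\Pr[J_a\le j]-\Pr[J_{a+1}\le j],\\
w_2(j,k)&=\Pr[a-J_a\le k]-\Pr[a+1-J_{a+1}\le k].
\end{aligned}$$
Then
$$Z_aZ_{a+1}\,w_1(j,k)=\sum_{i\le j<i'}u_iu_{i'}\big(v_{a-i}v_{a+1-i'}-v_{a+1-i}v_{a-i'}\big).$$
Every term is nonnegative by log-concavity. The term $(i,i')=(j,j+1)$ is positive whenever $u_ju_{j+1}v_k>0$. Exchanging the roles of $u$ and $v$ shows that $w_2(j,k)\ge0$, with strict inequality whenever $u_jv_kv_{k+1}>0$. Also $w_1=0$ if $j=S$, and $w_2=0$ if $k=N-S$. From the definitions,
$$\begin{aligned}
w_1(j,k)+w_2(j,k)&=\Pr[J_a=j],\\
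w_1(j-1,k+1)+w_2(j,k)&=\Pr[J_{a+1}=j].
\end{aligned}$$

Given a set with $j$ elements inside $\mathcal V$ and $k$ outside, add a uniform new element inside or outside $\mathcal V$, with probabilities proportional to $w_1(j,k)$ and $w_2(j,k)$. The new intersection size has the law of $J_{a+1}$. The law of the new set is invariant under permutations that preserve $\mathcal V$, so it is the required uniform law. $\square$

## Appendix D: Proof of Lemma 7

Let $x$ be a probability distribution on $\mathcal H$. Write $x(\mathcal B)=\sum_{\mathcal V\subseteq\mathcal B}x_{\mathcal V}$ and $\theta=\max_{|\mathcal D|=M}x(\mathcal D)$. By the minimax theorem, it suffices to show that $\theta\ge\rho(1+\gamma/2)$ for every $x$.

Averaging over the $M$-subsets of a set $\mathcal B$ gives
$$x(\mathcal B)\le\frac\theta\rho\Big(\frac{|\mathcal B|}N\Big)^S\qquad\text{if }|\mathcal B|\ge M. \tag{12}$$
In particular $\theta\ge\rho$. We apply (12) to a random set $\mathcal B$.

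*The random set.* Call two servers adjacent if they share a group. Call a server heavy if it has more than $\Delta$ neighbors, and light otherwise. There are at most $S^2|\mathcal H|/\Delta\le N/(8S)$ heavy servers.

Take independent standard Gaussians $\omega_n$. Put $Y_n=\omega_n$ for heavy $n$. For light $n$, put
$$Y_n=\omega_n+\Delta^{-1/2}\sum_{n'}\omega_{n'},$$
where $n'$ ranges over the light neighbors of $n$. All variances lie in $[1,2]$, and all correlation coefficients $\varrho_{nn'}$ are nonnegative. Adjacent light servers have $\varrho_{nn'}\ge\Delta^{-1/2}$. Moreover,
$$\sum_{n,n'}\varrho_{nn'}\le\operatorname{Var}\Big(\sum_nY_n\Big)\le N(1+\sqrt\Delta)^2\le4N\Delta. \tag{13}$$

Toss an independent coin for each server, with heads probability $\frac12$ if the server is light and $\frac12+\frac{3\gamma}2$ if it is heavy. Put $n$ in $\mathcal B$ if $Y_n\ge0$ or its coin shows heads. Then $\Pr[n\in\mathcal B]$ is $\frac34$ for light servers and $\frac34(1+\gamma)$ for heavy servers.

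*Each group is favored.* Sheppard's formula states that
$$\Pr[Y_n<0,\,Y_{n'}<0]=\frac14+\frac{\arcsin\varrho_{nn'}}{2\pi}.$$
For adjacent light servers it gives
$$\Pr[n,n'\in\mathcal B]\ge\frac9{16}+\frac1{8\pi\sqrt\Delta}\ge\frac9{16}(1+\gamma).$$
The events $\{n\in\mathcal B\}$ are increasing in the independent Gaussians and coins. By Harris's inequality, such events are positively correlated. Every group contains a heavy server or two adjacent light servers, so it lies in $\mathcal B$ with probability at least $(3/4)^S(1+\gamma)$. Hence
$$\mathbb E\,x(\mathcal B)\ge(3/4)^S(1+\gamma). \tag{14}$$

*The size is concentrated.* Let $Z=|\mathcal B|/N$. Then $\frac34\le\mathbb EZ\le\frac34\big(1+\frac\gamma{8S}\big)$. By Sheppard's formula, the indicators of $n\in\mathcal B$ and $n'\in\mathcal B$ have covariance at most $\varrho_{nn'}$. So (13) gives $\operatorname{Var}Z\le4\Delta/N$. Chebyshev's inequality and Taylor's theorem then give
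$$\Pr[|\mathcal B|<M]\le16\operatorname{Var}Z,\qquad \mathbb EZ^S\le(3/4)^S(1+\gamma/4)+S^2\operatorname{Var}Z.$$
Combining these with (12), (14) and $\theta\ge\rho$, we obtain
$$1+\gamma\le\frac\theta\rho\Big(1+\frac\gamma4+\Big(\frac43\Big)^S(S^2+16)\frac{4\Delta}N\Big).$$
If $c_0$ is small enough, the last term in the parentheses is at most $\gamma/8$ for all $\Delta\le c_0N^{2/3}$. Therefore
$$\frac\theta\rho\ge\frac{1+\gamma}{1+3\gamma/8}\ge1+\frac\gamma2.\qquad\square$$
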